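# The Degree Limit of NTK-DFL: Tight Round Bounds for Kernel-Regime Least Squares on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

NTK-DFL is a decentralized federated learning method in which each client averages weights with its $\kappa$ neighbors and then evolves them using the Jacobians of the whole neighborhood. Experiments show that it saves communication rounds and that its averaged model outperforms its client models. We determine the worst-case size of both effects in the kernel regime, meaning a linear model with squared loss. Let the clients be $L$-smooth, with initial distance $R$ and gradient heterogeneity $\zeta$ at the optimum. On a fixed $\kappa$-regular expander with at least $6(\kappa+1)$ clients, and with the best constant evolution time, the worst-case excess loss of the best averaged model within $K$ rounds is

$$\Theta\Big(\min\Big\{LR^2,\ \frac{LR^2}{\kappa K}+\frac{(L\zeta^2R^4)^{1/3}}{(\kappa K)^{2/3}}\Big\}\Big).$$

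This is the tight rate of FedAvg with $K$ replaced by $\kappa K$. The lower bound also holds on every other fixed $\kappa$-regular graph of this size, and in expectation for random regular graphs redrawn each round. For interpolating data on fixed expanders with at least $6(\kappa^2+1)$ clients, we prove two further tight results. Without a final averaging step, the gain is only $\Theta(\sqrt\kappa)$. With momentum, the loss falls to $\Theta(LR^2/(\kappa K^2))$, which is optimal among linear-span methods with one-hop Jacobian exchange.

## 1 Introduction

Federated learning (FL) trains one model on data held by many clients, and its cost is often measured in communication rounds. Local training is meant to reduce that cost. Under heterogeneous data, however, the worst-case rate of FedAvg (McMahan et al., 2017) does not improve with more local steps, even when all clients share a minimizer (Patel et al., 2024).

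Thompson et al. (2025) proposed NTK-DFL, a decentralized method in which neighbors exchange Jacobians and evolve their weights through the neural tangent kernel (NTK) of their pooled data. On graphs of degree five, they report 4.6 times fewer rounds than the best baseline, and a large gain from final model averaging. Their convergence theorem does not account for these effects. It depends on the step size $\eta$ and the number of local steps $T$ only through $\eta T$, requires $\eta T\le 1/(8L)$, and contains no gain from pooling. We therefore ask: how many rounds can one-hop Jacobian exchange save?

We answer this question in the worst case for linear models with squared loss, where the NTK approximation is exact. Write $s=\kappa+1$ for the neighborhood size and $M$ for the number of clients. We make three contributions.

1. **A round of NTK-DFL is worth $\Theta(s)$ rounds of FedAvg.** For $M\ge6s$ and constant evolution time, we prove a lower bound on every regular graph and a matching upper bound on expanders. The bounds cover both the optimization error and the heterogeneity bias. The optimization part of the lower bound also holds for adaptive topologies, evolution times and client selection.
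2. **The full gain needs a final averaging step.** For interpolating data on fixed expanders with $M\ge2(\kappa^2+1)$, client models gain $\Theta(\sqrt s)$ at the best evolution time and $\Theta(1)$ at long ones. One more neighborhood average recovers the factor $s$.
3. **Momentum reaches the limit of one-hop exchange.** For interpolating data, Nesterov momentum attains $O(LR^2/(sK^2))$ on fixed expanders. For $M\ge6(\kappa^2+1)$, we prove a matching bound for all linear-span methods on any graph sequence fixed in advance.

## 2 Related Work

**Federated Learning (FL)** Koloskova et al. (2020) proved the upper bound, and Glasgow et al. (2022) and Patel et al. (2024) the lower bounds, that determine the rate of FedAvg on smooth convex problems. With exact gradients, this rate is

$$r(K):=\min\Big\{LR^2,\ \frac{LR^2}{K}+\frac{(L\zeta^2R^4)^{1/3}}{K^{2/3}}\Big\}.\tag{1}$$

Patel et al. (2024) also proved an $\Omega(LR^2/K^2)$ bound for zero-respecting methods without data pooling. Patel et al. (2026) improve (1) under Hessian similarity, which we do not assume. Like theirs, our upper bound compares the mean iterate with centralized descent and closes a self-bounding recursion. They also study rare high-curvature clients, which appear in our bias example.

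**Decentralized Federated Learning (DFL)** DFedAvg (Sun et al., 2021) combines local steps with gossip. Wu et al. (2024) analyze the benefit of such steps, and Versini et al. (2026) express the bias of decentralized SGD through the mixing matrix. Esfandiari et al. (2021) evaluate a client's model on its neighbors' data for a single gradient step. Our momentum result uses the penalty interpretation of gossip (Yuan et al., 2016).

**Pooled Data** Lee et al. (2015) showed that $n$ randomly assigned functions per machine save a factor $\sqrt n$ in rounds, up to logarithms. Novoselov et al. (2026) prove a related minimax rate for i.i.d. samples under interpolation, also up to logarithms, but without a span restriction. Both works use a server and random data. Here the data are worst-case, the upper bounds use only gossip, and no logarithm is lost. Expanders have also been used to average overlapping data in gradient coding (Raviv et al., 2018).

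Our span lower bound starts from the chain of Nesterov (2004). Arjevani and Shamir (2015) split its links among machines. We instead give every link to every client and make consecutive links orthogonal within each neighborhood, in the spirit of the orthonormal representations of Lovász (1979).

**Neural Tangent Kernel (NTK)** The NTK describes training through a linearized model (Jacot et al., 2018). Yue et al. (2022) used it for weight evolution at a server, and Thompson et al. (2025) decentralized that method. Xia (2025) added Nesterov momentum and proved an $O(K^{-1/2})$ stationarity bound up to an assumed bias. We know of no earlier lower bound or tight rate for NTK-DFL.

## 3 NTK-DFL in the Kernel Regime

### 3.1 Problem Statement

Client $j\in\{1,\dots,M\}$ holds feature vectors $\phi_{j,n}\in\mathbb R^d$, which are the rows of its Jacobian, and labels $y_{j,n}$. Absorbing normalizing constants into the data, we set

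$$\mathcal L_j(w)=\tfrac12\sum_n(\langle\phi_{j,n},w\rangle-y_{j,n})^2,\qquad \mathcal L=\frac1M\sum_j\mathcal L_j .$$

All clients have equal weight and start at $w=0$.

**Notation** Let $H_j$ and $H$ be the Hessians of $\mathcal L_j$ and $\mathcal L$, and let $\|v\|_H^2=v^\top Hv$. For a minimizer $w^*$, the excess loss is $\mathcal E(w)=\frac12\|w-w^*\|_H^2$.

The graph in round $k$ is $\kappa$-regular unless stated otherwise, with $\kappa\ge1$. Its closed neighborhoods $\mathcal N_i^{(k)}$ have size $s=\kappa+1$. The mixing matrix has entries $W^{(k)}_{ij}=1/s$ for $j\in\mathcal N_i^{(k)}$ and zero otherwise. Positive absolute constants are denoted by $c$ and $C$.

### 3.2 The Protocol

**Per-round Parameter Averaging** In round $k$, client $i$ forms $\sum_jW^{(k)}_{ij}w_j^{(k-1)}$.

**Weight Evolution** Starting from this point, it follows

$$\dot w=-\sum_jW^{(k)}_{ij}\nabla\mathcal L_j(w)\tag{2}$$

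for time $t>0$, and calls the result $w_i^{(k)}$. This is the weight-space form of the differential equation behind the update of Thompson et al. (2025). It corresponds to small $\eta$ with $t=\eta T$. The pooled loss is nonincreasing along (2), so their lowest-loss rule amounts to taking the largest candidate time. We write $t_*=\min\{t,s/L\}$.

**Final Model Averaging** The averaged model is $\bar w^{(k)}=\frac1M\sum_iw_i^{(k)}$. We also consider the mean loss after just one more neighborhood average,

$$\widehat{\mathcal E}^{(k)}=\frac1M\sum_i\mathcal E\Big(\sum_jW_{ij}^{(k+1)}w_j^{(k)}\Big).$$

By convexity, $\mathcal E(\bar w^{(k)})\le\widehat{\mathcal E}^{(k)}$. Upper bounds on $\widehat{\mathcal E}^{(k)}$ therefore also cover the averaged model.

## 4 Theoretical Analysis

This section states the results. All proofs are in Appendix A.

**Definition 4.1** (Problem class). The class $\mathcal P(L,R,\zeta)$ contains the instances, in any dimension, with $H_j\preceq LI$ for all $j$ and a minimizer satisfying $\|w^*\|\le R$ and $\frac1M\sum_j\|\nabla\mathcal L_j(w^*)\|^2\le\zeta^2$.

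Interpolating data have $\zeta=0$. Their Hessians may still differ arbitrarily.

**Definition 4.2** (Mixing). A graph is *$\lambda$-mixing* if $\|W-\mathbf 1\mathbf 1^\top/M\|_{\rm op}\le\lambda<1$, and we set $\Gamma=\lambda^2/(1-\lambda)$. An *expander* has $\kappa\ge3$ and is $\lambda$-mixing for $\lambda=(2\sqrt{\kappa-1}+1.1)/(\kappa+1)$.

For expanders, $1-\lambda\ge c$ and $\Gamma=\Theta(1/s)$. For fixed $\kappa\ge3$, a uniformly random $\kappa$-regular graph is an expander with probability tending to one as $M\to\infty$ (Friedman, 2008; Bordenave, 2020).

### 4.1 The Averaged Model

**Theorem 4.3** (Lower bound). *Let $M\ge6s$ and $K\ge1$.*

*(a) Suppose the graph is fixed, or is drawn independently in each round from one distribution that is invariant under relabeling the clients. For every $t>0$, some instance in $\mathcal P(L,R,\zeta)$ satisfies, for all $1\le k\le K$,*

$$\mathbb E\,\mathcal E(\bar w^{(k)})\ge c\min\Big\{LR^2,\ \frac{R^2}{Kt_*}+\frac{Lt_*^2\zeta^2}{s^2}\Big\}.$$

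*(b) Allow each client in each round to start from any convex combination of earlier models, to pool the data of any set of at most $s$ clients, and to evolve for any time. All choices may be adaptive. There is one instance in $\mathcal P(L,R,0)$ on which every convex combination $w$ of the models from rounds $0,\dots,K$ satisfies*

$$\mathcal E(w)\ge\frac{LR^2}{128\,sK},\qquad\|\nabla\mathcal L(w)\|^2\ge\frac{L\,\mathcal E(0)}{32\,sK}.$$

Part (b) covers dynamic and clustered topologies and any selection of clients for the final average. Its second inequality uses the stationarity measure of Thompson et al. (2025). It also holds for $s=1$, where it gives $\Omega(LR^2/K)$ for DFedAvg on every graph, with local gradient flow or any number of gradient steps of size at most $1/L$.

**Theorem 4.4** (Upper bound). *Let every graph in the sequence be $\lambda$-mixing, and let the instance belong to $\mathcal P(L,R,\zeta)$.*

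*(a) If $L\Gamma t\le1/2$, then*

$$\frac1K\sum_{k=1}^K\widehat{\mathcal E}^{(k)}\le\frac{14R^2}{Kt}+46\,L\Gamma^2t^2\zeta^2 .$$

*(b) If $\zeta=0$, then for every $t>0$,*

$$\frac1K\sum_{k=1}^K\widehat{\mathcal E}^{(k)}\le\Big(\frac1t+2L\Gamma\Big)\frac{R^2}{K}.$$

**Corollary 4.5** (Tight rate). *On a fixed expander with $M\ge6s$, and with $r$ as in (1),*

$$\inf_{t>0}\ \sup_{\mathcal P(L,R,\zeta)}\ \min_{1\le k\le K}\mathcal E(\bar w^{(k)})=\Theta\big(r(sK)\big).$$

The gain needs both pooling and long evolution. Without pooling, the loss is $\Omega(LR^2/K)$ by Theorem 4.3(b) with $s=1$. With pooling but $t\le1/L$, the same bound follows from Theorem 4.3(a). Pooling weakens the effect of client disagreement on the mean by a factor $\lambda$ (Lemma A.1), and this makes evolution times up to order $s/L$ useful.

### 4.2 The Client Models

**Theorem 4.6** (Final averaging). *Fix the graph, let $\tau=Lt_*$, and put*

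$$q(K,t)=LR^2\min\Big\{1,\ \frac1K\Big(\frac1\tau+\frac\tau s\Big)\Big\}.$$

*(a) If $M\ge2(\kappa^2+1)$, some instance in $\mathcal P(L,R,0)$ has $\mathcal E(w_i^{(k)})\ge c\,q(K,t)$ for every client $i$ and all $1\le k\le K$.*

*(b) On an expander, every instance in $\mathcal P(L,R,0)$ has $\frac1{KM}\sum_{k=1}^K\sum_i\mathcal E(w_i^{(k)})\le C\,q(K,t)$.*

Client models are thus best at $Lt\asymp\sqrt s$ and deteriorate beyond it, while the averaged model keeps improving until $Lt\asymp s$. This is a worst-case counterpart of the synergy between evolution and averaging that Thompson et al. (2025) observed.

### 4.3 The Limit of One-Hop Exchange

**Definition 4.7** (Span methods). Let $V_0=\{0\}$. Let $V_{k,i}$ be the smallest linear space that contains $V_{k-1}$ and is closed under the maps

$$w\mapsto(\langle\phi_{j,n},w\rangle-y_{j,n})\,\phi_{j,n}\qquad\text{for all } j\in\mathcal N_i^{(k)}\text{ and all }n.$$

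Let $V_k=\sum_iV_{k,i}$. A *span method* outputs a point of $V_K$ after $K$ rounds.

This class allows unlimited computation on pooled data and a free global exchange of weights after each round. It includes NTK-DFL, momentum, gradient tracking, local proximal steps, Jacobian batching and subsampling. It does not allow relaying Jacobian rows beyond one hop, or coordinatewise operations such as sparsification.

*Momentum NTK-DFL* uses $\theta_1=1$ and $\theta_{k+1}=(1+\sqrt{1+4\theta_k^2})/2$. In round $k$, it averages the points $v_i^{(k)}$ with the matrix $(I+W)/2$ and then evolves by (2). Here $v_i^{(1)}=0$ and

$$v_i^{(k+1)}=w_i^{(k)}+\frac{\theta_k-1}{\theta_{k+1}}\big(w_i^{(k)}-w_i^{(k-1)}\big).$$

**Theorem 4.8** (Optimal rate).

*(a) Let $M\ge6(\kappa^2+1)$. For every prescribed sequence of $K$ graphs of maximum degree at most $\kappa$, some instance in $\mathcal P(L,R,0)$ satisfies*

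$$\mathcal E(w)\ge\frac{LR^2}{14\,s(K+1)^2}\qquad\text{for all }w\in V_K .$$

*(b) On a fixed $\lambda$-mixing graph, for every instance in $\mathcal P(L,R,0)$, momentum NTK-DFL satisfies*

$$\widehat{\mathcal E}^{(K)}\le\Big(\frac4t+12L\Gamma\Big)\frac{R^2}{(K+1)^2}.$$

The table summarizes the case $\zeta=0$ on a fixed expander with $M\ge6(\kappa^2+1)$. Rows without momentum refer to the best of the first $K$ rounds.

| Method and output | Evolution time | Worst-case loss divided by $LR^2$ |
|---|---|---|
| DFedAvg, averaged model | any | $\Omega(1/K)$ |
| NTK-DFL, client models | $Lt\ge s$ | $\Theta(1/K)$ |
| NTK-DFL, client models | $Lt\asymp\sqrt s$ (best) | $\Theta(1/(\sqrt sK))$ |
| NTK-DFL, averaged model | $Lt\ge s$ | $\Theta(1/(sK))$ |
| Momentum NTK-DFL, averaged model | $Lt\ge s$ | $\Theta(1/(sK^2))$, optimal for span methods |

## 5 Conclusion and Future Work

For kernel-regime least squares on large enough fixed expanders, Jacobian exchange multiplies the effective number of rounds by the neighborhood size, and by no more. For interpolating data, the full gain needs one final averaging step. Once both sides use momentum, the optimal saving in rounds is of order $\sqrt s$.

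These are worst-case statements with unoptimized constants, so they do not predict the measured factor 4.6. The lower bounds apply to any problem class that contains linear least squares, but the upper bounds do not cover nonlinear networks. We leave open whether redrawing the graph improves the client rate, and whether Theorem 4.8(a) extends to graphs that are chosen after the instance. We also leave open the optimal span rate for $\zeta>0$.

## A Mathematical Analysis

For tuples $x=(x_1,\dots,x_M)$ we use the inner product $\frac1M\sum_i\langle x_i,x_i'\rangle$. We write $\bar x$ for the mean and $x^\perp=(x_i-\bar x)_i$ for the deviation.

Let $\mathbf A$ be block diagonal with blocks $\sum_jW_{ij}H_j$, and let $g=(\nabla\mathcal L_j(w^*))_j$. Then $\bar g=0$ and $\|g\|\le\zeta$. In terms of the errors $e_i=w_i-w^*$, a round applies $W$ and then runs

$$\dot x=-\mathbf Ax-Wg\tag{3}$$

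for time $t$. Standard basis vectors are denoted by $\delta_j$.

We first prove four lemmas. They bound the coupling between mean and deviation (Lemma A.1), limit the progress of a neighborhood (Lemma A.2), produce a persistent bias (Lemma A.3), and supply the orthogonality for the span bound (Lemma A.4).

**Lemma A.1.** *On a $\lambda$-mixing graph, in the splitting $x=(\bar x,x^\perp)$,*

$$\mathbf A=\begin{pmatrix}H&H^{1/2}B\\B^*H^{1/2}&Q\end{pmatrix},\qquad Q\succeq0,\qquad\|B\|\le\lambda\sqrt L .$$

*Moreover, $\|\bar x\|_H\le\|x\|_{\mathbf A}+\lambda\sqrt L\|x^\perp\|$.*

**Proof.** The operator $\mathbf A$ is symmetric and positive semidefinite. It maps the constant tuple with value $v$ to $W(H_jv)_j$, whose mean is $Hv$. The deviation of this image has squared norm at most

$$\lambda^2\cdot\frac1M\sum_j\|H_jv\|^2\le\lambda^2L\|H^{1/2}v\|^2 .$$

Hence the lower left block factors as $B^*H^{1/2}$ with $\|B\|\le\lambda\sqrt L$. Viewing $\bar x$ as a constant tuple,

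$$\|\bar x\|_H^2=\langle\bar x,\mathbf Ax\rangle-\langle H^{1/2}\bar x,Bx^\perp\rangle .$$

The last claim follows from Cauchy–Schwarz, because $\|\bar x\|_{\mathbf A}=\|\bar x\|_H$. ∎

The next averaging step keeps $\bar e$ and contracts $e^\perp$ by $\lambda$. Lemma A.1 therefore gives

$$\widehat{\mathcal E}\le\tfrac12\|\bar e\|_H^2+\tfrac12L\lambda^2\|e^\perp\|^2\le\|e\|_{\mathbf A}^2+\tfrac32L\lambda^2\|e^\perp\|^2.\tag{4}$$

**Lemma A.2.** *Consider single error vectors $z$ with a distinguished coordinate $z_0$, starting from $R\delta_0$. Let $\varepsilon^2\le1/(8sK)$. Suppose every evolution step has the form $z'=\Phi z$ with $0\preceq\Phi\preceq I$, and satisfies*

$$|z_0'-z_0|^2\le2s\varepsilon^2\|z'-z\|^2.\tag{5}$$

*Then every point produced by convex combinations and at most $K$ successive evolution steps has $z_0\ge R/2$.*

**Proof.** The potential $\psi(z)=\|z\|^2-4Rz_0$ is convex and starts at $-3R^2$. Since $I-\Phi^2\succeq(I-\Phi)^2$, a step of length $\ell$ reduces $\|z\|^2$ by at least $\ell^2$. It thus raises $\psi$ by at most

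$$-\ell^2+4R\sqrt{2s}\,\varepsilon\ell\le8s\varepsilon^2R^2\le R^2/K .$$

Every point in question has $\psi\le-2R^2$, which implies $z_0\ge R/2$. ∎

**Lemma A.3.** *Under the hypotheses of Theorem 4.3(a), there is a one-dimensional instance in $\mathcal P(L,0,\zeta)$ such that $\mathbb E\,\mathcal E(\bar w^{(k)})\ge cLt_*^2\zeta^2/s^2$ whenever $Lkt\ge1$.*

**Proof.** We may assume $\zeta>0$.

*The instance.* Set

$$\nu=\min\{s,\max\{2,Lt\}\},\qquad n=\lceil M/\nu\rceil,\qquad p=n/M,\qquad u_0=\frac{\nu}{2L}.$$

Since $M\ge6s$, we have $1\le p\nu\le7/6$ and $p\le7/12$. For a set $S$ of $n$ clients, to be chosen later, put

$$h_j=\tfrac L2\big(p+\mathbf 1_S(j)\big),\qquad H=pL,\qquad\mathcal L_j'(w)=h_jw-\rho(h_j-H).$$

These are least-squares losses with $0<h_j\le L$ and $w^*=0$. Choose $\rho>0$ with $\rho^2L^2p(1-p)/4=\zeta^2$. The instance then lies in $\mathcal P(L,0,\zeta)$, and $H\rho^2\ge4\zeta^2/L$.

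*A random-walk formula.* The variables $v_i=1-w_i/\rho$ start at $1$ and evolve by $\dot v_i=-(Wh)_iv_i+H$. List the mixing matrices backward from round $k$ as $U_1,U_2,\dots$. Let $X_1$ be a uniform client, and draw $X_{m+1}$ from row $X_m$ of $U_m$.

For $u\ge0$, let $\ell_m$ be the length of $[0,u]\cap[(m-1)t,mt]$. With $\gamma=\mathbf 1_S-p\mathbf 1$, define

$$Y_u=\frac L2\sum_m\ell_m\,(U_m\gamma)(X_m),\qquad\beta_S(u)=\mathbb E\,e^{-Y_u}-1 .$$

The expectation is over the walk and the graphs, and does not depend on $k$. Each $X_m$ is uniform given the graphs. Hence $\mathbb EY_u=0$, and $\beta_S\ge0$ by Jensen's inequality. Unrolling the linear recursion for $v$ gives

$$\mathbb E\,\bar v^{(k)}=e^{-Hkt}\big(1+\beta_S(kt)\big)+H\int_0^{kt}e^{-Hu}\big(1+\beta_S(u)\big)\,du .$$

If $Lkt\ge1$, then $u_0\le\max\{1/L,t/2\}\le kt$, so

$$\mathbb E\,\bar v^{(k)}-1\ge b(S):=H\int_0^{u_0}e^{-Hu}\beta_S(u)\,du.\tag{6}$$

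It remains to find $S$ with $b(S)\ge cLt_*/s$. We draw $S$ uniformly, and from here on expectations include $S$.

*The second moment.* For a fixed graph, let $\mu_2,\dots,\mu_M$ be the eigenvalues of $W$ on $\mathbf 1^\perp$. Since $\mathbb E\gamma\gamma^\top=p(1-p)\frac M{M-1}(I-\mathbf 1\mathbf 1^\top/M)$,

$$\mathbb EY_u^2=\frac{L^2p(1-p)}{4(M-1)}\sum_{a\ge2}\mu_a^2\sum_{m,m'}\ell_m\ell_{m'}\mu_a^{|m-m'|}.$$

Each inner sum is nonnegative, and it is at least $\frac13\sum_m\ell_m^2$ when $\mu_a\ge-\frac12$. For $\mu_a\ge0$, this follows by dropping the off-diagonal terms. For $\mu_a<0$, the Toeplitz matrix has eigenvalues at least $(1-|\mu_a|)/(1+|\mu_a|)$.

Now sum over all $M$ eigenvalues. The inequality $\operatorname{tr}W^3\ge0$ gives

$$\sum_{\mu<-1/2}\mu^2\le2\sum_{\mu<0}|\mu|^3\le2\sum_{\mu>0}\mu^2 .$$

Since $\operatorname{tr}W^2=M/s$, the nontrivial eigenvalues that are at least $-\frac12$ have total squared mass at least $M/(3s)-1\ge M/(6s)$. Also $\sum_m\ell_m^2\ge u^2/\lceil u/t\rceil\ge u\min\{u,t\}/2$. Therefore

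$$\mathbb EY_u^2\ge\frac{L^2p(1-p)\,u\min\{u,t\}}{144\,s}.\tag{7}$$

For random graphs, invariance and $\operatorname{tr}U_m=\operatorname{tr}U_m^2=M/s$ show that $\mathbb EU_m$ and $\mathbb EU_m^2$ both act on $\mathbf 1^\perp$ as the scalar $\alpha=(M/s-1)/(M-1)\ge1/(2s)$. For $m\le m'$, independence gives

$$\mathbb E\big[(U_m\gamma)(X_m)\,(U_{m'}\gamma)(X_{m'})\big]=p(1-p)\,\alpha^{1+m'-m}.$$

Keeping only the diagonal terms proves (7) in this case too.

*The third moment.* Let $u\le u_0$, and condition on the walk and the graphs. Then $Y_u=\sum_jc_j\gamma_j$, where $0\le c_j\le Lu/(2s)\le1/4$ and $\sum_jc_j=Lu/2$. In particular, $Y_u\ge-p\nu/4\ge-1$.

Put $d_j=c_j-\frac1M\sum_ic_i$, so that $Y_u=\sum_{j\in S}d_j$. Sampling without replacement gives the conditional second and third moments

$$\frac{n(M-n)}{M(M-1)}\sum_jd_j^2\qquad\text{and}\qquad\frac{n(M-n)(M-2n)}{M(M-1)(M-2)}\sum_jd_j^3 .$$

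Since $|d_j|\le1$ and $|M-2n|\le M-2$, we obtain $\mathbb EY_u^3\le\mathbb EY_u^2$.

For $y\ge-1$ we have $e^{-y}-1+y\ge y^2/(3+y)$. This follows from $e^{-y}\ge(2-y)/(2+y)$ when $y\ge0$, and from Taylor's formula when $y\le0$. By Cauchy–Schwarz,

$$\mathbb E\,\beta_S(u)\ge\frac{(\mathbb EY_u^2)^2}{3\,\mathbb EY_u^2+\mathbb EY_u^3}\ge\frac14\,\mathbb EY_u^2 .$$

*Conclusion.* We have $Hu_0\in[\frac12,1]$, and $\min\{u,t\}\ge t_*/4$ for $u\in[u_0/2,u_0]$. Integrating (7) over this interval gives

$$\mathbb E\,b(S)\ge c\,(Hu_0)^2(1-p)\frac{Lt_*}s\ge c'\frac{Lt_*}s .$$

Fix a set $S$ that attains this bound. By (6) and Jensen's inequality,

$$\mathbb E\,\mathcal E(\bar w^{(k)})\ge\tfrac12H\rho^2b(S)^2\ge2\zeta^2b(S)^2/L .\qquad∎$$

**Lemma A.4.** *Let a graph have maximum degree at most $\kappa$, and let $M\ge6D$ with $D=\kappa^2+1$. There is a symmetric $M\times M$ matrix $Z$ with zero row sums and squared row norms at most $7D$, such that $Z_{jj'}=1$ whenever $j$ and $j'$ are at distance at most two.*

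**Proof.** Let $N$ be the zero-one matrix of pairs at distance at most two, including the diagonal. Its row sums $n_j$ are at most $D$. Set $Z_{jj'}=1$ if $N_{jj'}=1$, and $Z_{jj'}=-(z_j+z_{j'})$ otherwise. The row sums of $Z$ vanish exactly when

$$\big(MI+\mathbf 1\mathbf 1^\top-\operatorname{diag}(n)-N\big)z=n .$$

In the operator norm induced by $\|\cdot\|_\infty$, the matrix $(MI+\mathbf 1\mathbf 1^\top)^{-1}=\frac1M\big(I-\frac{\mathbf 1\mathbf 1^\top}{2M}\big)$ has norm at most $3/(2M)$. The matrix $\operatorname{diag}(n)+N$ has norm at most $2D$.

The product of these bounds is at most $1/2$, so a Neumann series gives a solution with $\|z\|_\infty\le3D/M$. Each squared row norm is then at most $D+36D^2/M\le7D$. ∎

### Proof of Theorem 4.3

*Part (b).* Let $\varepsilon^2=1/(8sK)$ and $u_j=\delta_j-\mathbf 1/M\in\mathbb R^M$. Give client $j$ the single feature $\sqrt{L/2}\,(\varepsilon,u_j)$, which has squared norm at most $L$. Choose labels consistent with $w^*=(-R,0)$.

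Evolution on a set $S$ of at most $s$ clients multiplies the error by a matrix $0\preceq\Phi\preceq I$. The resulting move has the form $\sum_{j\in S}\alpha_j(\varepsilon,u_j)$, and

$$\Big\|\sum_{j\in S}\alpha_ju_j\Big\|^2=\sum_j\alpha_j^2-\frac1M\Big(\sum_j\alpha_j\Big)^2\ge\frac1{2s}\Big(\sum_j\alpha_j\Big)^2 .$$

So (5) holds, and Lemma A.2 shows that the error $z=w-w^*$ has $z_0\ge R/2$. Since $\sum_ju_j=0$,

$$\mathcal E(w)\ge\tfrac14L\varepsilon^2z_0^2,\qquad\partial_0\mathcal L(w)=\tfrac12L\varepsilon^2z_0,\qquad\mathcal E(0)=\tfrac14L\varepsilon^2R^2 .$$

Both claims follow. The argument is unchanged for $s=1$, and for gradient steps of size at most $1/L$.

*Part (a).* Take the direct sum of the following four instances. The first three have initial distance $R/2$ and $\zeta=0$.

1. The instance from part (b) contributes $cLR^2/(sK)$.
2. A coordinate on which all clients have curvature $\mu=\min\{L,1/(Kt)\}$ has error $\frac R2e^{-\mu kt}$. It contributes $c\mu R^2$.
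3. A coordinate on which all clients have curvature $L$ contributes $cLR^2$ when $Lkt\le1$.
4. The instance from Lemma A.3 contributes $cLt_*^2\zeta^2/s^2$ when $Lkt\ge1$.

The sum belongs to $\mathcal P(L,R,\zeta)$. Its blocks evolve separately, and their excess losses add. The first two together contribute $c\min\{LR^2,R^2/(Kt_*)\}$. In each round, either the third or the fourth completes the bound. ∎

### Proof of Theorem 4.4

*Part (a).* Let $x(u)$, for $0\le u\le t$, solve (3) in round $k$. By Lemma A.1,

$$\dot{\bar x}=-H\bar x-H^{1/2}\xi,\qquad\dot x^\perp=-Qx^\perp-f,$$

where $\xi=Bx^\perp$ and $f=B^*H^{1/2}\bar x+Wg$. Note that $\|f\|\le\lambda(\sqrt L\|\bar x\|_H+\zeta)$. Define

$$I_k=\int_0^t\|\bar x\|_H^2\,du,\qquad F_k^2=t\int_0^t\|f\|^2\,du,\qquad D_k=\|x^\perp(0)\|+F_k .$$

*The deviation.* Since $Q\succeq0$, we have $\sup_u\|x^\perp(u)\|\le D_k$. Averaging then gives $D_k\le\lambda D_{k-1}+F_k$, with $D_0=0$. Also $F_k^2\le2\lambda^2(LtI_k+t^2\zeta^2)$. Writing $I=\sum_{k\le K}I_k$, Young's convolution inequality yields

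$$\sum_{k\le K}D_k^2\le\frac{2\lambda^2}{(1-\lambda)^2}\big(LtI+Kt^2\zeta^2\big).\tag{8}$$

*The mean.* Put $\Xi=L\lambda^2t\sum_{k\le K}D_k^2$ and $\Lambda=L\Gamma^2t^3K\zeta^2$. By (8) and $L\Gamma t\le\frac12$, we have $\Xi\le I/2+2\Lambda$.

Averaging preserves $\bar x$, and during evolution $\frac d{du}\|\bar x\|^2\le-\|\bar x\|_H^2+\|\xi\|^2$. Hence $I\le R^2+\Xi$. The two inequalities combine to give

$$I\le2R^2+4\Lambda,\qquad\Xi\le R^2+4\Lambda.\tag{9}$$

*The end of a round.* Write $x^\perp(u)=e^{-uQ}x^\perp(0)+y(u)$, where $\dot y=-Qy-f$ and $y(0)=0$. Taking the inner product with $\dot y$ and integrating gives $\int_0^t\|\dot y\|^2\le\int_0^t\|f\|^2$. Together with $\|Qe^{-uQ}\|\le1/u$, this shows

$$\int_{t/2}^t\|\dot x^\perp\|\,du\le(\ln2)\|x^\perp(0)\|+F_k\le D_k .$$

Choose $u\in[t/2,t]$ with $\|\bar x(u)\|_H^2\le2I_k/t$. Variation of constants and integration by parts give

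$$H^{1/2}\bar x(t)=e^{-(t-u)H}\big(H^{1/2}\bar x(u)+\xi(u)\big)-\xi(t)+\int_u^te^{-(t-r)H}\dot\xi(r)\,dr .$$

Hence $\|\bar x(t)\|_H\le\sqrt{2I_k/t}+3\lambda\sqrt L\,D_k$. The first inequality of (4) now gives

$$\widehat{\mathcal E}^{(k)}\le\frac{2I_k}t+\frac{19}2L\lambda^2D_k^2 .$$

By (9), the sum over $k$ is at most $(14R^2+46\Lambda)/t$, as claimed.

*Part (b).* Here $g=0$. Since $e^{2t\mathbf A}-I\succeq2t\mathbf A$, evolution in round $k$ reduces the squared error norm by at least $2t\|e^{(k)}\|_{\mathbf A}^2$. The next averaging step reduces it by at least $(1-\lambda^2)\|(e^{(k)})^\perp\|^2$. Therefore

$$\sum_{k\le K}\Big(2t\|e^{(k)}\|_{\mathbf A}^2+(1-\lambda^2)\|(e^{(k)})^\perp\|^2\Big)\le R^2,\tag{10}$$

where each term uses the operator $\mathbf A$ of its own round. The claim follows from (4) and $\lambda^2/(1-\lambda^2)\le\Gamma$. ∎

### Proof of Corollary 4.5

For the lower bound, apply Theorem 4.3(a). Use $t_*\le s/L$ together with $a/t_*+bt_*^2\ge a^{2/3}b^{1/3}$, where $a=R^2/K$ and $b=L\zeta^2/s^2$.

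For the upper bound, apply Theorem 4.4(a) with $\Gamma=\Theta(1/s)$ and

$$t=\min\Big\{\frac1{2L\Gamma},\ \Big(\frac{R^2}{L\Gamma^2\zeta^2K}\Big)^{1/3}\Big\}.$$

The alternative bound $O(LR^2)$ follows by letting $t\to0$. ∎

### Proof of Theorem 4.6

*Part (a).* Use coordinates $0,\dots,M$, and set $\varepsilon^2=\min\{1,1/(8K\tau)\}$. Client $j$ holds the feature $\sqrt{L/2}\,(\varepsilon\delta_0+\delta_j)$. It also holds $\sqrt{L/2}\,\delta_m$ for every client $m$ at distance more than two from $j$. These features are orthogonal, so $H_j\preceq LI$. The labels are consistent with $w^*=-R\delta_0$.

Any two members of $\mathcal N_i$ are at distance at most two. With $a=L/(2s)$, the error $z$ of client $i$ therefore evolves by

$$\dot z_0=-a\varepsilon\sum_{j\in\mathcal N_i}(\varepsilon z_0+z_j),\qquad\dot z_j=-a(\varepsilon z_0+z_j)\quad(j\in\mathcal N_i).$$

Every other coordinate decays separately at a nonnegative rate. In the variables $(z_0,-z_1,\dots,-z_M)$, all off-diagonal coefficients are nonnegative. Evolution and averaging thus preserve the signs $z_0\ge0$ and $z_j\le0$.

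We claim that $z_0\ge R/2$ at all times in the first $K$ rounds. If $Lt\le s$, then $\dot z_0\ge-\frac12L\varepsilon^2z_0$ gives $z_0\ge Re^{-1/16}$. If $Lt>s$, then $\varepsilon^2=1/(8sK)$. Each move, including a partial one, is $\sum_{j\in\mathcal N_i}\alpha_j(\varepsilon\delta_0+\delta_j)$ plus a vector on the remaining coordinates. So (5) holds by Cauchy–Schwarz, and Lemma A.2 proves the claim.

At the end of each round, every $j\in\mathcal N_i$ consequently satisfies

$$z_j\le-(1-e^{-at})\frac{\varepsilon R}2\le-\frac{\tau\varepsilon R}{8s}.$$

Each feature $\sqrt{L/2}\,\delta_m$ is held by at least half of the clients. Using $M\ge4$ and $(\varepsilon z_0+z_j)^2+z_j^2\ge\varepsilon^2z_0^2/2$,

$$\mathcal E\ge\frac L4\Big[\frac1M\sum_{j\ge1}(\varepsilon z_0+z_j)^2+\frac12\sum_{j\ge1}z_j^2\Big]\ge\frac L4\Big[\frac{\varepsilon^2z_0^2}2+\frac14\sum_{j\ge1}z_j^2\Big]\ge cLR^2\varepsilon^2\Big(1+\frac{\tau^2}s\Big).$$

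The last expression is at least a constant multiple of $q(K,t)$.

*Part (b).* The mean client loss in round $k$ is at most $\mathcal E(\bar w^{(k)})+\frac L2\|(e^{(k)})^\perp\|^2$. It is also at most $LR^2/2$, because the error norm never increases.

If $L\Gamma t\le\frac12$, then $\tau=\Theta(Lt)$. Theorem 4.4(a), (8) and (9) bound the average over rounds by

$$\frac{14R^2}{Kt}+\frac{2L^2t\lambda^2R^2}{(1-\lambda)^2K}\le\frac{CLR^2}K\Big(\frac1\tau+\frac\tau s\Big).$$

If $L\Gamma t>\frac12$, then $\tau=\Theta(s)$. Theorem 4.4(b) and (10) give the required bound $CLR^2/K$. ∎

### Proof of Theorem 4.8

*Part (a).* The parameter space is an orthogonal sum of $K+1$ *levels*, each a copy of $\mathbb R\oplus\mathbb R^M$. Let $Z^{(\ell)}$ be the matrix of Lemma A.4 for the graph of round $\ell$, and let $Z_j^{(\ell)}$ be its $j$th row. In level $\ell$, define

$$a_j^\ell=\big(1,\ \sqrt{3s}\,(\delta_j-\mathbf 1/M)\big)\quad(1\le\ell\le K+1),\qquad b_j^\ell=\big(1,\ -Z_j^{(\ell)}/\sqrt{3s}\big)\quad(1\le\ell\le K).$$

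Both families have mean $(1,0)$ over $j$. Moreover, $\langle a_j^\ell,b_{j'}^\ell\rangle=1-Z^{(\ell)}_{jj'}$. This vanishes whenever $j$ and $j'$ lie in a common neighborhood in round $\ell$, including when $j=j'$.

Let $\sigma=R/\sqrt{K+1}$. Client $j$ holds one sample of each *type* $0,\dots,K$:

- type $0$ has feature $a_j^1$ and label $\sigma$;
- type $\ell\ge1$ has feature $a_j^{\ell+1}-b_j^\ell$ and label $0$.

Since $D\le s^2$ and $s\ge2$, each feature has squared norm at most $2+3s+7s/3\le7s$. The features of any one client are orthogonal. Scaling all features and labels by $\sqrt{L/(7s)}$ therefore gives $H_j\preceq LI$. The vector with component $(\sigma,0)$ in every level fits all samples and has norm $R$. So the instance lies in $\mathcal P(L,R,0)$.

Let $T_k$ be the span of all features of types below $k$, with $T_0=\{0\}$. It is supported on the first $k$ levels. We show by induction that $V_k\subseteq T_k$ for $k\le K$.

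Fix a client $i$. Let $T'$ be spanned by $T_{k-1}$ and the features of type $k-1$ held in $\mathcal N_i^{(k)}$. Consider any sample held in this neighborhood.

- If its type is below $k$, its feature lies in $T'$.
- If its type is at least $k$, its label is zero and its feature is orthogonal to $T'$. For type $k$ against type $k-1$, this is the orthogonality in level $k$ established above. In all other cases the supports are disjoint.

Thus $T'$ contains $V_{k-1}$ and is closed under the maps of Definition 4.7. It follows that $V_{k,i}\subseteq T'\subseteq T_k$, which completes the induction.

For $w\in V_K$, let $\omega_\ell$ be its scalar coordinate in level $\ell$, and put $\omega_0=\sigma$. Then $\omega_{K+1}=0$. Before scaling, the mean residual of the samples of type $\ell$ is $\omega_{\ell+1}-\omega_\ell$. Jensen's inequality and Cauchy–Schwarz give

$$\mathcal E(w)\ge\frac L{14s}\sum_{\ell=0}^K(\omega_{\ell+1}-\omega_\ell)^2\ge\frac{L\sigma^2}{14s(K+1)}=\frac{LR^2}{14s(K+1)^2}.$$

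*Part (b).* We use Theorem 4.4 of Beck and Teboulle (2009). Let $\Psi=\Psi_1+\Psi_2$ have a minimizer $x^*$, where both parts are convex and continuous and $\nabla\Psi_1$ is $1$-Lipschitz. Consider the iteration $x^{(k)}=\operatorname{prox}_{\Psi_2}(v^{(k)}-\nabla\Psi_1(v^{(k)}))$, with $v^{(1)}=x^{(0)}$ and the extrapolation rule of Section 4.3. Their theorem states that

$$\Psi(x^{(K)})-\Psi(x^*)\le\frac{2\|x^{(0)}-x^*\|^2}{(K+1)^2}.$$

Take

$$\Psi_1(e)=\tfrac14\langle e,(I-W)e\rangle,\qquad\Psi_2(e)=\tfrac12\langle e,(e^{t\mathbf A}-I)e\rangle .$$

The gradient step is multiplication by $(I+W)/2$, and $\operatorname{prox}_{\Psi_2}=e^{-t\mathbf A}$. The iteration is therefore exactly momentum NTK-DFL in the error variables, and $\Psi$ attains its minimum value $0$ at $e=0$. Hence

$$\frac t2\|e^{(K)}\|_{\mathbf A}^2+\frac{1-\lambda}4\|(e^{(K)})^\perp\|^2\le\Psi(e^{(K)})\le\frac{2R^2}{(K+1)^2}.$$

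By (4), $\widehat{\mathcal E}^{(K)}\le\max\{2/t,\,6L\Gamma\}\,\Psi(e^{(K)})$, which proves the claim. ∎
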